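# A Short Convergence Proof for Preconditioned Alternating Minimization and Half Quadratic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Ben Ayed and Sun showed that alternating minimization for several nonconvex imaging models converges when each linear subproblem receives only finitely many preconditioned iterations. We give a short proof of their theorem, both for general Kurdyka–Łojasiewicz functions and for all of their models, and we include the convergence rates. The proof uses no subdifferential calculus, no analysis of the accumulation set, and no semialgebraic or o-minimal structures. The one result we quote is the classical gradient inequality for analytic functions, which serves for the three smooth models. For the truncated quadratic models the argument is elementary and gives linear convergence in all four cases.

**Key words.** Alternating minimization, half quadratic regularization, preconditioning, Kurdyka–Łojasiewicz inequality, linear convergence.

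## 1 Introduction

Our purpose is to simplify the convergence proof for the preconditioned alternating minimization method of Deng, Ben Ayed and Sun [9]. The method applies to five families of energies used in image restoration and segmentation. Two are the Geman–Reynolds [12] and Geman–Yang [13] forms of truncated quadratic regularization. The others are the Geman–McClure [14], Hebert–Leahy [15] and Ambrosio–Tortorelli [2] models.

All five have the form
$$
L(u,y)=f(u)+Q(u,y)+g(y),\qquad (u,y)\in X\times Y. \tag{1.1}
$$
Here $X$ and $Y$ are Euclidean spaces, $f$ and $g$ are proper and lower semicontinuous, and $Q$ has a locally Lipschitz gradient. In these models, minimizing over the image $u$ means solving a large linear system. For smooth objectives one can use truncated conjugate gradients with error control [20]. Building on Bredies and Sun [8], the authors of [9] instead interpret finitely many preconditioned iterations as one exact proximal step. Their main theorem says that a bounded sequence of iterates has finite length and converges to a critical point when $L$ is a Kurdyka–Łojasiewicz (KL) function [9, Theorem 4]. They verify both hypotheses for each model.

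The existing proof has two layers. The general theorem is taken from Attouch, Bolte, Redont and Soubeyran [4] and Attouch, Bolte and Svaiter [5]. Its proof combines a product formula for subdifferentials, separate limit arguments for $f$ and $g$, and a capture theorem [4, Propositions 3 and 6, Theorem 8]; see also [11]. The shortest version known to us, that of Bolte, Sabach and Teboulle [7], replaces capture by a study of the accumulation set and a uniformized KL inequality. The second layer is the KL property of the models. In [9] it rests on the Tarski–Seidenberg theorem, Wilkie's theorem [21] and the nonsmooth KL theorem of [6]. The exponent calculus of Li and Pong [16] then gives a linear rate for the anisotropic Geman–Yang model.

We simplify both layers. First, adding the two subproblems shows that a whole cycle minimizes $L$ plus one smooth function. This yields a single inequality, (4.2), from which the subgradient bound, the limit of the energy and the criticality of accumulation points all follow. Second, one decreasing quantity gives capture, finite length and the rates. Third, the KL inequality for the truncated models follows from strong convexity in $u$. This removes the nonsmooth geometry and extends the linear rate to both truncated models, isotropic or anisotropic. The other three energies are analytic near the points that matter. Fourth, boundedness follows from the energy alone, so no update has to be solved explicitly.

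Several ingredients are borrowed. Lemma 1 is essentially due to [8], and we reprove it. Estimate (4.4) is the standard discrete form of Łojasiewicz's argument [3, 4], and our use of it condenses the capture argument of [4]. Treating an iteration as the minimization of a smoothly perturbed objective is familiar from surrogate methods [19]. The use of analyticity for descent methods goes back to [1]. The closest results to Lemma 2 are those of Deng and Sun [10, Theorem 1], who obtain the exponent $1/2$ for the truncated energy without auxiliary variables, and of Liu, Pong and Takeda [17, Theorem 4.1]. The latter transfer this exponent to an energy with a dual variable, under a smoothness assumption that the truncated quadratic fails. As in [16, Theorem 3.1], we discard the branches that are inactive at the limit.

Section 2 fixes the models and the terminology. Section 3 treats the inner iterations and the KL properties, and Section 4 proves convergence. Section 5 relates the results to the discretizations of [9], and Section 6 concludes.

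## 2 Half quadratic models and the KL property

Let $D(u)=\frac12\|Au-u_0\|^2$. As in the boundedness lemmas of [9], we assume for the models that
$$
A^*A\ge\sigma I\quad\text{for some }\sigma>0. \tag{2.1}
$$
This includes denoising, where $A=I$. Let $G_1,\dots,G_m$ be linear maps from $X$ into Euclidean spaces. In an isotropic model, $G_iu$ is the discrete gradient at a pixel. In an anisotropic model it is one partial difference. Our proofs hold for arbitrary $G_i$ and so cover both cases.

Fix $\lambda,\mu,\alpha,\varepsilon>0$, and write $\rho=\sqrt{\lambda/\mu}$ and $x_+=\max(x,0)$. The truncated quadratic energy is
$$
F(u)=D(u)+\frac\mu2\sum_i\min\big(|G_iu|^2,\rho^2\big).
$$
Its Geman–Reynolds and Geman–Yang forms are
$$
L_{GR}(u,b)=D(u)+\frac\mu2\sum_i\Big[b_i|G_iu|^2+(1-b_i)\rho^2\Big],\qquad 0\le b_i\le1, \tag{2.2}
$$
$$
L_{GY}(u,l)=D(u)+\frac\mu2\sum_i\Big[|G_iu-l_i|^2+\rho^2-(\rho-|l_i|)_+^2\Big]. \tag{2.3}
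$$
The Geman–McClure, Hebert–Leahy and Ambrosio–Tortorelli energies are
$$
L_{GM}(u,b)=D(u)+\frac\mu2\sum_i\Big[\frac{b_i}{\lambda}|G_iu|^2+(\sqrt{b_i}-1)^2\Big],\qquad b_i\ge0, \tag{2.4}
$$
$$
L_{HL}(u,b)=D(u)+\frac\mu2\sum_i\Big[\frac{b_i}{\lambda}|G_iu|^2+b_i-\log b_i-1\Big],\qquad b_i>0, \tag{2.5}
$$
$$
L_{MS}(u,s)=D(u)+\alpha\sum_i s_i^2|G_iu|^2+\lambda\varepsilon\|\nabla s\|^2+\frac{\lambda}{4\varepsilon}\|s-1\|^2. \tag{2.6}
$$
Each energy is $+\infty$ outside its stated domain. Each has the form (1.1), with $f=D$ and with $Q$ the sum of the polynomial terms that contain some $G_iu$.

For a proper lower semicontinuous function $h$ that is finite at $x$, we write $w\in\hat\partial h(x)$ if
$$
h(x')\ge h(x)+\langle w,x'-x\rangle+o(\|x'-x\|)\qquad(x'\to x).
$$
In that case the one-sided derivative of $h$ in a direction $\nu$, if it exists, is at least $\langle w,\nu\rangle$. In particular, $w$ agrees with every partial derivative that exists. We call $x$ *stationary* if $0\in\hat\partial h(x)$. The limiting subdifferential $\partial h$ contains $\hat\partial h$ by definition, so stationary points are critical in the sense of [9].

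**Definition 1.** The function $h$ has the *KL property* at $\bar x$ if there are $r,a>0$ and a continuous concave function $\psi$ on $[0,a)$, with $\psi(0)=0$ and with a positive continuous derivative on $(0,a)$, such that
$$
\psi'\big(h(x)-h(\bar x)\big)\,\|w\|\ge1 \tag{2.7}
$$
whenever $\|x-\bar x\|<r$, $0<h(x)-h(\bar x)<a$ and $w\in\hat\partial h(x)$. It has *exponent* $\theta\in[0,1)$ if one can take $\psi(t)=ct^{1-\theta}$.

A KL function in the sense of [9, Definition 1] has this property at every stationary point, again because $\hat\partial h\subset\partial h$. We quote one theorem.

**Theorem 1 (Łojasiewicz [18]).** *If $h$ is real analytic near $\bar x$, there are $\theta\in[\frac12,1)$ and $C>0$ such that $|h(x)-h(\bar x)|^\theta\le C\|\nabla h(x)\|$ for all $x$ near $\bar x$.*

## 3 Preconditioned iterations and KL properties of the models

The framework of [9] generates $z^k=(u^k,y^k)$ by
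$$
\begin{aligned}
u^{k+1}&\in\operatorname*{arg\,min}_u\ f(u)+Q(u,y^k)+\tfrac12\|u-u^k\|_{M_k}^2,\\
y^{k+1}&\in\operatorname*{arg\,min}_y\ g(y)+Q(u^{k+1},y)+\tfrac12\|y-y^k\|_{N_k}^2.
\end{aligned} \tag{3.1}
$$
Here $\|v\|_M^2=\langle Mv,v\rangle$, and the symmetric matrices $M_k,N_k$ satisfy
$$
\gamma_-I\le M_k,N_k\le\gamma_+I,\qquad 0<\gamma_-\le\gamma_+<\infty. \tag{3.2}
$$
Since $L(z^1)$ is finite, we may assume that $L(z^0)$ is finite by shifting the index.

Every model is a convex quadratic in $u$, and $L_{MS}$ is also a convex quadratic in $s$. The next lemma shows that preconditioned iterations on such a block are steps of (3.1).

**Lemma 1.** *Let $q(v)=\frac12\langle Tv,v\rangle-\langle\xi,v\rangle$ with $T$ symmetric and positive semidefinite. Let $\eta>0$ and $S=T+\eta I$, and let $P\ge S$ be symmetric. Starting from $v^0$, put*
$$
v^{j+1}=v^j+P^{-1}(\xi+\eta v^0-Sv^j). \tag{3.3}
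$$
*For every $n\ge1$, the point $v^n$ minimizes $q+\frac12\|\cdot-v^0\|_M^2$ for some symmetric $M$ with $\eta I\le M\le P$.*

*Proof.* The symmetric matrix $J=I-S^{1/2}P^{-1}S^{1/2}$ has its eigenvalues in $[0,1)$. Hence $P^{(n)}=S^{1/2}(I-J^n)^{-1}S^{1/2}$ satisfies $S\le P^{(n)}\le P^{(1)}=P$.

Let $\hat v$ solve $S\hat v=\xi+\eta v^0$. Then $S^{1/2}(v^n-\hat v)=J^nS^{1/2}(v^0-\hat v)$, and therefore
$$
P^{(n)}(v^n-v^0)=S(\hat v-v^0)=\xi-Tv^0.
$$
With $M=P^{(n)}-T$, this is the optimality condition $Tv^n-\xi+M(v^n-v^0)=0$. ∎

We call a choice of symmetric preconditioners $P_k$ for the matrices $S_k=T_k+\eta I$ *admissible* if $P_k\ge S_k$ and if $\{P_k\}$ is bounded whenever $\{S_k\}$ is.

**Remark 1.** Symmetric Gauss–Seidel is admissible. Write $S=\Lambda-E-E^*$ with $\Lambda$ diagonal and $E$ strictly lower triangular. A forward sweep followed by a backward sweep is (3.3) with
$$
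P=(\Lambda-E)\Lambda^{-1}(\Lambda-E^*)=S+E\Lambda^{-1}E^*.
$$
Both requirements follow from $\Lambda\ge\eta I$.

We come to the KL properties, starting with the truncated models. The idea is that a nearly stationary point close to $\bar z$ carries weights $b$ that are *exactly* optimal for $\bar u$. The energy gap is then, up to a quadratic error, the gap of one strongly convex function of $u$.

**Lemma 2.** *The energies $L_{GR}$ and $L_{GY}$ have the KL property with exponent $1/2$ at every stationary point.*

*Proof.* Let $L$ be either energy and let $\bar z=(\bar u,\bar y)$ be stationary. Take $z=(u,y)$ and $w=(w_0,w_1,\dots,w_m)\in\hat\partial L(z)$, where $w_0$ corresponds to $u$ and $w_i$ to $y_i$. Suppose that $\|z-\bar z\|<\delta$ and $\|w\|<\delta$. We claim that, for small $\delta$, there is $b\in[0,1]^m$ with
$$
L_{GR}(\bar u,b)=F(\bar u),\qquad L(z)=L_{GR}(u,b)+O(\|w\|^2),\qquad \nabla_uL_{GR}(u,b)=O(\|w\|), \tag{3.4}
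$$
where the constants do not depend on $z$ or $w$.

The claim implies the lemma. Applied to $z=\bar z$ and $w=0$, it gives $L(\bar z)=F(\bar u)$. For general $z$, put $v=\nabla_uL_{GR}(u,b)$. By (2.1), the function $L_{GR}(\cdot,b)$ is $\sigma$-strongly convex, so
$$
L_{GR}(u,b)-L_{GR}(\bar u,b)\le\langle v,u-\bar u\rangle-\frac\sigma2\|u-\bar u\|^2\le\frac{\|v\|^2}{2\sigma}.
$$
Thus $L(z)-L(\bar z)\le C\|w\|^2$. The same bound is trivial when $\|w\|\ge\delta$ and $L(z)-L(\bar z)<C\delta^2$. This proves (2.7) with $\psi(t)=2\sqrt{Ct}$.

It remains to prove the claim. The first identity in (3.4) holds provided that
$$
b_i>0\ \Rightarrow\ |G_i\bar u|\le\rho,\qquad\quad b_i<1\ \Rightarrow\ |G_i\bar u|\ge\rho. \tag{3.5}
$$
The finitely many numbers $|G_i\bar u|-\rho$ are fixed. For small $\delta$ it therefore suffices to prove the inequalities in (3.5) up to an error $O(\delta)$.

For $L_{GR}$, take $b=y$. The last two relations in (3.4) are immediate. The energy is affine in $b_i$ with slope $\frac\mu2(|G_iu|^2-\rho^2)$. This slope is at most $w_i$ if $b_i>0$, and at least $w_i$ if $b_i<1$. Hence (3.5) holds.

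For $L_{GY}$, where $y=l$, take
$$
b_i=(1-|l_i|/\rho)_+,\qquad t_i=G_iu+w_i/\mu.
$$
If $l_i\ne0$, differentiation in $l_i$ gives $t_i=\max(\rho,|l_i|)\,l_i/|l_i|$. If $l_i=0$, the derivative in a unit direction $\nu$ is $\mu(\rho-\langle G_iu,\nu\rangle)\ge\langle w_i,\nu\rangle$, so $|t_i|\le\rho$. In both cases
$$
l_i=(1-b_i)t_i,\qquad |t_i|\le\rho\ \text{ if }b_i>0,\qquad |t_i|\ge\rho\ \text{ if }b_i<1.
$$
Since $t_i=G_i\bar u+O(\delta)$, we obtain (3.5). We also obtain
$$
G_iu-l_i=b_i\,G_iu+(1-b_i)(-w_i/\mu). \tag{3.6}
$$
Square this convex combination, and use $|t_i|=\rho$ when $0<b_i<1$:
$$
|G_iu-l_i|^2=b_i|G_iu|^2+(1-b_i)\frac{|w_i|^2}{\mu^2}-b_i(1-b_i)\rho^2.
$$
Adding $\rho^2-(\rho-|l_i|)_+^2=(1-b_i^2)\rho^2$ and summing over $i$ gives
$$
L_{GY}(u,l)=L_{GR}(u,b)+\frac1{2\mu}\sum_i(1-b_i)|w_i|^2.
$$
Finally, inserting (3.6) into $w_0=\nabla D(u)+\mu\sum_iG_i^*(G_iu-l_i)$ gives
$$
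\nabla_uL_{GR}(u,b)=w_0+\sum_i(1-b_i)G_i^*w_i.
$$
This proves (3.4). ∎

**Lemma 3.** *The energies $L_{GM}$, $L_{HL}$ and $L_{MS}$ have the KL property, with some exponent $\theta<1$, at every stationary point.*

*Proof.* The energy $L_{MS}$ is a polynomial, and $L_{HL}$ is analytic on its open domain. At a stationary point of $L_{GM}$ every $b_i$ is positive, because the right derivative at $b_i=0$ is $-\infty$. So each energy is analytic near its stationary points, and Theorem 1 applies. ∎

## 4 Global convergence of the iterations

Put $d_k=\|z^k-z^{k-1}\|$. Comparing each minimizer in (3.1) with the previous iterate gives
$$
L(z^{k+1})+\frac{\gamma_-}{2}d_{k+1}^2\le L(z^k). \tag{4.1}
$$
This uses only the lower bound in (3.2). Together with the next lemma, it bounds the iterates for all the models.

**Lemma 4.** *The energies (2.2)–(2.6) have bounded sublevel sets.*

*Proof.* Each energy is a sum of nonnegative terms, since $\rho^2-(\rho-|l_i|)_+^2\ge0$ and $b_i-\log b_i-1\ge0$. A bound on $L$ therefore bounds $D(u)$, and hence $u$ by (2.1). In (2.2) the variable $b$ lies in a cube. In (2.3)–(2.6) the second variable is bounded through the terms $|G_iu-l_i|^2$, $(\sqrt{b_i}-1)^2$, $b_i-\log b_i-1$ and $\|s-1\|^2$, respectively. ∎

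The next three results concern an arbitrary $L$ of the form (1.1).

**Proposition 1.** *Let $\{z^k\}$ be a bounded sequence satisfying (3.1) and (3.2), and let $\bar z$ be an accumulation point. There are $\beta>0$ and $w^k\in\hat\partial L(z^k)$ with $\|w^k\|\le\beta d_k$ for $k\ge1$. Moreover, $d_k\to0$, $L(z^k)\downarrow L(\bar z)$, and $\bar z$ is stationary.*

*Proof.* Let $B$ be a product of two open balls that contains the closure of the sequence, and let $\ell$ be a Lipschitz constant of $\nabla Q$ on $B$. Define
$$
R_k(u,y)=Q(u,y^{k-1})+Q(u^k,y)-Q(u,y)+\tfrac12\|u-u^{k-1}\|_{M_{k-1}}^2+\tfrac12\|y-y^{k-1}\|_{N_{k-1}}^2.
$$
Then $L+R_k$ is the sum of the two objectives minimized by $u^k$ and $y^k$. Hence $z^k$ minimizes $L+R_k$.

On $B$, the gradient of $R_k$ is Lipschitz with constant $\beta=3\ell+\gamma_+$. The vector
$$
w^k:=-\nabla R_k(z^k)=\Big(\nabla_uQ(u^k,y^k)-\nabla_uQ(u^k,y^{k-1})-M_{k-1}(u^k-u^{k-1}),\ -N_{k-1}(y^k-y^{k-1})\Big)
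$$
has norm at most $\beta d_k$. Since $L(z)-L(z^k)\ge R_k(z^k)-R_k(z)$, Taylor's formula gives
$$
L(z)\ge L(z^k)+\langle w^k,z-z^k\rangle-\frac\beta2\|z-z^k\|^2\qquad(z\in B). \tag{4.2}
$$
In particular $w^k\in\hat\partial L(z^k)$.

By (4.1) and lower semicontinuity, $L(z^k)$ decreases to a limit $\zeta\ge L(\bar z)>-\infty$. So $d_k\to0$ and $w^k\to0$. Along a subsequence converging to $\bar z$, inequality (4.2) becomes
$$
L(z)\ge\zeta-\frac\beta2\|z-\bar z\|^2\qquad(z\in B).
$$
Taking $z=\bar z$ shows that $\zeta=L(\bar z)$. The same inequality then shows that $0\in\hat\partial L(\bar z)$. ∎

We can now prove the main theorem, which contains [9, Theorem 4].

**Theorem 2 (finite length).** *Suppose that $L$ has the KL property at its stationary points, as every KL function does. Then every bounded sequence satisfying (3.1) and (3.2) obeys*
$$
\sum_{k\ge1}\Big(\|u^k-u^{k-1}\|_{M_{k-1}}+\|y^k-y^{k-1}\|_{N_{k-1}}\Big)<\infty \tag{4.3}
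$$
*and converges to a stationary, hence critical, point of $L$.*

*Proof.* Take an accumulation point $\bar z$. By Proposition 1 it is stationary, and $e_k:=L(z^k)-L(\bar z)\downarrow0$. If some $e_k$ vanishes, the sequence is eventually constant by (4.1).

Otherwise take $r,a,\psi$ from Definition 1 at $\bar z$, and consider only indices with $e_k<a$. Put $K=2\beta/\gamma_-$ and
$$
V_k=d_k+K\psi(e_k),
$$
so that $V_k\to0$. Suppose that $\|z^k-\bar z\|+V_k<r$. Then (2.7) gives $\beta d_k\psi'(e_k)\ge1$. By (4.1) and concavity,
$$
d_{k+1}^2\le Kd_k\psi'(e_k)(e_k-e_{k+1})\le d_k\cdot K\big(\psi(e_k)-\psi(e_{k+1})\big).
$$
The arithmetic–geometric mean inequality yields $2d_{k+1}\le d_k+K(\psi(e_k)-\psi(e_{k+1}))$, that is,
$$
d_{k+1}\le V_k-V_{k+1}. \tag{4.4}
$$
Consequently $\|z^{k+1}-\bar z\|+V_{k+1}\le\|z^k-\bar z\|+V_k<r$.

The supposition holds for some $k$, because $\bar z$ is an accumulation point and $V_k\to0$. It therefore holds for all later $k$, and (4.4) telescopes. Thus $z^k\to\bar z$, and for large $k$
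$$
\|z^k-\bar z\|\le\sum_{j>k}d_j\le V_k. \tag{4.5}
$$
The $k$th term of (4.3) is at most $\sqrt{2\gamma_+}\,d_k$, which finishes the proof. ∎

The same quantity $V_k$ gives the rates of [9, Theorem 5].

**Theorem 3 (rates).** *Let a sequence satisfying (3.1) and (3.2) converge to $\bar z$, and let $L$ have KL exponent $\theta$ at $\bar z$.*

1. *For $\theta=0$, the sequence is eventually constant.*
2. *For $0<\theta\le\frac12$, we have $\|z^k-\bar z\|=O(\tau^k)$ with some $\tau\in(0,1)$.*
3. *For $\frac12<\theta<1$, we have $\|z^k-\bar z\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.*

*Proof.* The preceding proof used the KL property only at $\bar z$, so it applies here. Assume that the sequence is not eventually constant. For large $k$, (2.7) gives $e_k^\theta=O(d_k)$, which is impossible if $\theta=0$.

For $\theta>0$, put $p=\max\{1,\theta/(1-\theta)\}$. Then $V_k=d_k+Kce_k^{1-\theta}=O(d_k^{1/p})$, so (4.4) gives
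$$
V_k^p\le C(V_{k-1}-V_k)\quad\text{for large }k.
$$
If $p=1$, then $V_k\le\frac{C}{1+C}V_{k-1}$.

If $p>1$, summing from $k+1$ to $2k$ gives $kV_{2k}^p\le CV_k$. The numbers $x_k=k^{1/(p-1)}V_k$ thus satisfy $x_{2k}^p\le C_1x_k$, and so $x_{2k}\le\max\{x_k,C_1^{1/(p-1)}\}$. They are therefore bounded along the powers of two. Since $V_k$ is eventually decreasing, $V_k=O(k^{-1/(p-1)})$.

In both cases (4.5) gives the stated rate. ∎

For the models, no hypothesis on the iterates remains.

**Corollary 1.** *Let $L$ be any of the energies (2.2)–(2.6), isotropic or anisotropic, and assume (2.1). Start from a point of finite energy and update $u$ and $y$ alternately. Let each update be one of the following:*

- *a proximal step as in (3.1), with a metric satisfying (3.2);*
- *on a convex quadratic block, any number $n_k\ge1$ of iterations (3.3) started at the current value, with $\eta>0$ fixed for that block and with admissible preconditioners, such as symmetric Gauss–Seidel.*

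*Then the sequence has finite length and converges to a critical point $\bar z$ of $L$. For $L_{GR}$ and $L_{GY}$, we have $\|z^k-\bar z\|=O(\tau^k)$ with some $\tau\in(0,1)$. For the other models, $\|z^k-\bar z\|=O(k^{-\kappa})$ with some $\kappa>0$.*

*Proof.* The proximal steps exist by lower semicontinuity and Lemma 4. By Lemma 1, every update has the form (3.1), and the metrics have a uniform positive lower bound. So (4.1) holds, and the sequence is bounded by Lemma 4.

The Hessian $T_k$ of a quadratic block is a polynomial in the other variable, and hence stays bounded. Admissibility and Lemma 1 now give a uniform upper bound on the metrics, whatever the numbers $n_k$. Lemmas 2 and 3 supply the KL property, and Theorems 2 and 3 apply. ∎

**Remark 2.** Without (2.1), a sequence that is assumed to be bounded still has finite length and a critical limit. Only Lemma 2 needs a substitute, and the proof of (3.4) did not use (2.1).

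Consider the analytic function $\Phi(u,\varphi)=L_{GR}(u,(\sin^2\varphi_i)_i)$. For the weights $b$ in (3.4), put $\varphi_i=\arcsin\sqrt{b_i}$, which depends continuously on $z$. The proof of Lemma 2 shows that $|G_iu|^2-\rho^2=O(\|w\|)$ whenever $0<b_i<1$. Hence
$$
\partial_{\varphi_i}\Phi=\mu\sqrt{b_i(1-b_i)}\,\big(|G_iu|^2-\rho^2\big)=O(\|w\|).
$$
Theorem 1 for $\Phi$, together with (3.4), gives $L(z)-L(\bar z)\le C\|w\|^{1/\theta}$ for some $\theta\in[\frac12,1)$. The KL property follows as before.

## 5 The numerical schemes

We report no new experiments, but we check that the schemes of [9, Section 5] fit Corollary 1.

The inner solver there is symmetric red–black Gauss–Seidel. Number the red pixels before the black ones. A forward and a backward sweep then visit the colours in the order red, black, black, red. For a five-point stencil the second black pass changes nothing. The red–black–red cycle is therefore the iteration of Remark 1.

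Both finite difference schemes of [9] discretize the diffusion term by a matrix $\sum_i\omega_iG_i^*G_i$ with weights $\omega_i\ge0$. For the normal scheme (NFFD), $G_i$ consists of forward differences. For the symmetric scheme (SFFD), $G_i$ stacks the forward and backward differences and multiplies them by $2^{-1/2}$. Each edge then receives the mean of the weights at its two ends. Differences across the boundary are zero in both schemes.

Corollary 1 covers either choice, provided that both updates use the same $G_i$ and that the second update uses $u^{k+1}$, as (3.1) prescribes.

## 6 Discussion and conclusions

The general convergence theorem comes down to the descent estimate (4.1), the lower bound (4.2) and the telescoping inequality (4.4). For the truncated models, strong convexity in $u$ supplies the KL inequality, so the whole proof of linear convergence uses only calculus and linear algebra. For the three smooth models we still rely on Theorem 1, which gives no explicit exponent. It would be useful to determine those exponents.
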